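# The Price of a Quadratic Weak Learner: Tight Oracle Bounds for Blocking through Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

BlockBoost learns hash codes for entity matching by repeatedly maximizing a quadratic function of a base classifier. This is fast for decision stumps. We determine how far that speed extends to an arbitrary family of $M$ classifiers accessed through evaluation and an exact solver for ordinary weighted classification. AdaBoost needs one call to such a solver per round. In the worst case, one exact round of BlockBoost needs $M/\mathrm{polylog}\,M$ calls. If some classifier has edge $\theta\ge 3/\log M$, finding one with edge $1/\log M$ takes $M^{1/(1+\theta)}$ calls, up to logarithmic factors. For the complete blocking problem under BlockBoost's $\theta$-margin condition, with $\theta<1/3$ fixed, the optimal exponent of $M$ in the training cost is $(1-\theta)/(1+\theta)$. Below this exponent, every learner fails to do noticeably better than random blocking on some instance. Above it, a tree of hash bits attains any fixed recall and reduction ratio below one, provided the margin fails with small enough probability. The upper bounds come from a branching random walk on the weights passed to the solver.

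## 1 INTRODUCTION

Matching the records of two large tables requires discarding most pairs without examining them closely. Blocking methods do this by selecting a small set of candidate pairs. They are judged by recall, the fraction of matches retained, and by reduction ratio (RR), the fraction of all pairs discarded.

BlockBoost [Ramos et al., 2024] learns such a rule from labeled pairs $((A_i,B_i),y_i)$, where $y_i=1$ for a match and $y_i=-1$ otherwise. Given a family $\mathcal K$ of classifiers with values in $\{-1,1\}$ and probability weights $Q(i)$, each round selects the $k\in\mathcal K$ maximizing

$$\operatorname{edge}(k):=\sum_{i=1}^n Q(i)\,y_i\,k(A_i)k(B_i).\tag{1}$$

The selected classifiers become the bits of a hash code. The statistical guarantees of Ramos et al. are stated for general families, but their running time analysis is for stumps. They point out that (1), unlike the objective of AdaBoost, is quadratic in $k$.

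Much of the appeal of boosting is that any routine for weighted classification can be plugged into it. We ask whether the same can be true of BlockBoost, or of any other blocking method that relies on its margin condition. We grant the learner a perfect classification routine and measure how heavily it must be used. The answer is a power of $M=|\mathcal K|$, although $O(\log M)$ labeled pairs suffice statistically at fixed margin and accuracy. We identify that power.

**Main Contributions.** All results concern the oracle model of Section 3, in the worst case over families of size $M$.

- **Exact boosting step:** maximizing (1) needs $\Omega(M/\log^6M)$ calls, even for $O(\log^3 M)$ training pairs. Exhaustive search is nearly optimal.
- **Weak boosting step:** if an edge of $\theta\ge3/\log M$ is available, finding an edge of $1/\log M$ takes $M^{1/(1+\theta)}$ calls up to logarithmic factors. We prove both bounds.
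- **Lower bound for blocking:** for fixed $\theta<1/3$, a learner of cost at most $M^{(1-\theta)/(1+\theta)}/\log^7M$ has expected $\mathrm{Recall}+\mathrm{RR}\le1+o(1)$ on some instance in which every pair has $\theta$-margin. The form of its output is unrestricted. For $\theta>1/3$, the margin condition cannot hold with vanishing failure probability.
- **Matching algorithm:** every larger exponent is attainable at any fixed accuracy, if the margin fails with sufficiently small probability. The output is a tree of hash bits rather than a weighted Hamming distance.

## 2 RELATED WORK

Boosted hash codes appear before BlockBoost in [Shakhnarovich, 2005]. Reducing hashing to classification is the aim of self-taught hashing [Zhang et al., 2010] and two-step hashing [Lin et al., 2013], which infer binary codes for the training records and then fit a classifier to each bit. Our lower bounds cover every such scheme that fits bits by minimizing weighted error over $\mathcal K$, however it chooses the codes. Bao et al. [2022] prove risk bounds for the product model $k(A)k(B)$ with two latent classes, taking an empirical minimizer as given.

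The closest result in form is that of Hazan and Koren [2016]. They show that an optimization oracle reduces the time for online learning with $M$ experts to $\widetilde\Theta(\sqrt M)$, and we use essentially their access model. Lower bounds for learners restricted to a risk minimization oracle have recently been proved for multicalibration [Okoroafor, 2026], where the hard class also contains random sign vectors, and for semi-supervised learning [Dughmi and Pour, 2026]. We know of no earlier upper or lower bound that gives the exponents above.

Maximizing a convex quadratic through oracles is a classical problem [Brieden et al., 2001, Bhattiprolu et al., 2021]. The guarantees in those works depend on the dimension or geometry of the body, whereas ours depend on its number of vertices.

Several of our tools are borrowed. The search follows the "go with the winners" principle [Aldous and Vazirani, 1994], and its analysis uses the many-to-one identity for branching random walks [Shi, 2015]. The tree is analyzed with the potential of Kearns and Mansour [1999]. Recentering within each cell is an idea from data-dependent hashing [Andoni and Razenshteyn, 2015]. Hypercontractivity is a standard source of lower bounds for hashing [Andoni et al., 2017], where it limits search time rather than training cost.

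## 3 BRANCHFIT

Let $\mathcal K=(k_1,\dots,k_M)$ be a family of classifiers on a set $\mathcal X$ of records, with $M\ge3$. Logarithms are natural unless marked otherwise. The learner knows $M$ and can make two kinds of calls:

- $\mathrm{Eval}(j,x)$ returns $k_j(x)$.
- $\mathrm{Fit}(w)$ takes a finitely supported $w:\mathcal X\to\mathbb R$ and returns the index of a classifier maximizing $\sum_x w(x)k(x)$.

Thus Fit minimizes the classification error with labels $\operatorname{sign}w(x)$ and weights $|w(x)|$. As in [Hazan and Koren, 2016], ties may be broken arbitrarily.

The **cost** of a run counts one unit for each training pair drawn, one for each Eval, and $\max(1,|\operatorname{supp}w|)$ for each Fit. All other computation is free. Cost is therefore a lower bound on running time.

Our algorithms share one search procedure, which we describe first.

### 3.1 Search Procedure

Suppose each $k\in\mathcal K$ has a vector $z_k\in\mathbb R^n$ and an offset $b_k\in\mathbb R$, and that we can maximize the score

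$$S_k(g,t):=\langle g,z_k\rangle+t\,b_k$$

over $k$ for any $g\in\mathbb R^n$ and $t\ge0$. Given $\beta\ge1$ and $\delta\in(0,1]$, call $k$ **accepted** if

$$b_k+\frac\beta2\|z_k\|^2>-\delta.\tag{2}$$

Algorithm 1 looks for an accepted classifier. It maintains a multiset of particles, each holding a position $g$ and its best score $h$. Particles multiply when this score rises and tend to die when it falls.

**Algorithm 1** BranchFit

**Input:** $M$, $\beta$, $\delta$

1. Set $T\leftarrow\lceil3\delta^{-1}\log(20M/\delta)\rceil$ and $\Pi_0\leftarrow\{(0,0)\}$.
2. For $t=1,\dots,T$, start with $\Pi_t$ empty and do the following for each $(g,h)\in\Pi_{t-1}$:
   - Set $g'\leftarrow g+\xi$ for a fresh $\xi\sim N(0,I_n)$.
   - Find $k$ maximizing $S_k(g',t)$, and set $h'\leftarrow S_k(g',t)$.
   - If $k$ is accepted, return $k$.
   - Set $\lambda\leftarrow e^{h'-h}$. Add $\lfloor\lambda\rfloor+\mathrm{Bernoulli}(\lambda-\lfloor\lambda\rfloor)$ copies of $(g',h')$ to $\Pi_t$.
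3. Report failure.

In both applications, $z_k$ and $b_k$ are known affine functions of the values of $k$ on $2n$ records. Each maximization, together with the test (2), then takes one Fit on those records and $2n$ Evals.

### 3.2 Boosting Step

To find a classifier with positive edge when an edge of $\theta$ is available, we use

$$z_k(i):=\sqrt{Q(i)/2}\,\bigl(k(A_i)+y_ik(B_i)\bigr),\qquad b_k:=-\frac{1+\theta}2.\tag{3}$$

Then $\|z_k\|^2=1+\operatorname{edge}(k)$. Under Gaussian weights, a classifier with a large edge has a score with large variance, and the branching exploits this.

### 3.3 Blocking Step

For a distribution $\nu$ on $n$ pairs, let $\mu_A(k)$ and $\mu_B(k)$ be the means of $k(A)$ and $k(B)$, and let $\operatorname{cov}(k)$ be their covariance. Given $\beta\in[1,2]$, $\gamma\in(0,1]$ and guesses $m_A,m_B$ for the means, set

$$\begin{aligned}
z_k(i)&:=\sqrt{\nu(i)/2}\,\bigl(k(A_i)+k(B_i)-\mu_A(k)-\mu_B(k)\bigr),\\
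b_k&:=-\frac\beta2\Bigl(1-m_A\mu_A(k)-m_B\mu_B(k)+\frac{m_A^2+m_B^2}2\Bigr)-2\gamma.
\end{aligned}\tag{4}$$

The **splitting routine** runs BranchFit on (4) with $\delta=\gamma$, for each $(m_A,m_B)$ in a grid of spacing $\sqrt\gamma$ covering $[-1,1]^2$. Runs are repeated to reduce the failure probability, and any accepted classifier is returned.

Now let $\widehat P$ be the empirical distribution of $n$ matched pairs, and let $\widehat P^\otimes$ be the product of its marginals. Given a depth $L$ and a mass $\tau$, we grow a tree of product sets $R$, starting from $\mathcal X\times\mathcal X$:

1. If $\widehat P(R)<\tau$, discard $R$.
2. Otherwise, if $R$ has depth $L$, keep it when $\widehat P(R)\ge\widehat P^\otimes(R)$ and discard it when not.
3. Otherwise, apply the splitting routine to $\nu=\widehat P(\cdot\mid R)$. Split $R$ into four children according to $(k(A),k(B))$, or discard it if the routine fails.

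The kept sets are the blocks, and their union is the candidate set.

## 4 THEORETICAL GUARANTEES

This section states the results. The proofs are in the Supplementary Material.

### 4.1 Performance Metrics

Let $P$ be the law of a matched pair $(A,B)$. An unrelated pair has law $P^\otimes:=P_A\times P_B$. The learner draws independent pairs from $P$, from which it can also form unrelated pairs. For a candidate set $\mathcal C\subseteq\mathcal X\times\mathcal X$, define

$$\mathrm{Recall}:=P(\mathcal C),\qquad \mathrm{RR}:=1-P^\otimes(\mathcal C).$$

When $P$ is uniform on a perfect matching between two tables, these are the metrics (5) and (6) of Ramos et al. Keeping pairs at random gives $\mathrm{Recall}+\mathrm{RR}=1$ in expectation.

A **similarity function** is a convex combination $f(A,B)=\sum_k\alpha_k\,k(A)k(B)$ over $\mathcal K$.

**Definition 4.1** (Margin condition). Let $-1<\theta_-<\theta_+<1$. The pair $(\mathcal K,P)$ has margin $(\theta_-,\theta_+)$ with failure probability $\eta$ if some similarity function satisfies

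$$P(f\le\theta_+)\le\eta,\qquad P^\otimes(f\ge\theta_-)\le\eta.$$

The case $\theta_\pm=\pm\theta$ is the $\theta$-margin condition of Ramos et al., with the failure probability stated separately for each label. General thresholds accommodate a tuned decision threshold. The results depend on

$$r:=\frac{\theta_+-\theta_-}{1-|\theta_-|}.$$

For the $\theta$-margin condition,

$$r=\frac{2\theta}{1-\theta},\qquad \frac1{1+r}=\frac{1-\theta}{1+\theta},$$

and $r<1$ means $\theta<1/3$. An elementary calculation explains this range.

**Proposition 4.2.** *The $\theta$-margin condition forces $\eta\ge(3\theta-1)/(3+3\theta)$.*

### 4.2 Performance Guarantees

The first result holds for arbitrary vectors and offsets.

**Theorem 4.3** (Performance of the search). *BranchFit makes at most $2M^{1/\beta}/\delta$ maximizations in expectation. If some $k^*$ satisfies $\|z_{k^*}\|^2\le2$ and $b_{k^*}+\frac12\|z_{k^*}\|^2\ge0$, it returns an accepted classifier with probability at least $1/(20T)$. Hence, for $p\le1/2$, repetition gives success probability $1-p$ with an expected*

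$$O\bigl(M^{1/\beta}\,\delta^{-2}\log(M/\delta)\log(1/p)\bigr)$$

*maximizations.*

For example, take any $M$ vectors of maximum norm one and put $b_k=-1/2$. The search finds a vector of squared norm greater than $(1-2\delta)/\beta$. The number of linear optimizations does not depend on the dimension.

**Theorem 4.4** (Performance of the boosting step). *Let $0<\gamma\le\theta\le1$, $\delta\in(0,1]$ and $p\le1/2$. Suppose some classifier has edge at least $\theta$. With probability $1-p$, one with edge greater than $\gamma-2\delta$ can be found using an expected*

$$O\bigl(M^{(1+\gamma)/(1+\theta)}\,\delta^{-2}\log(M/\delta)\log(1/p)\bigr)$$

*calls to Fit, each accompanied by $2n$ Evals. In particular, if $\theta\ge3/\log M$, an edge greater than $1/\log M$ takes $O(M^{1/(1+\theta)}\log^3M\,\log(1/p))$ calls to Fit.*

If some similarity function has $y_if(A_i,B_i)\ge\theta$ on every training pair, an edge of $\theta$ is available under every $Q$. Theorem 4.4 can then replace the selection step of BlockBoost. By the usual bound for AdaBoost [Freund and Schapire, 1997], $O(\log^2M\log n)$ rounds classify the sample correctly.

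The complete blocking problem admits a smaller exponent, because unrelated pairs follow a product law.

**Theorem 4.5** (Performance of the blocking step). *Fix thresholds with $r<1$, and fix $\rho\in(0,r)$ and $\varepsilon\in(0,1/2)$. There are $\eta,C>0$, depending only on these parameters, for which the following holds. If $(\mathcal K,P)$ has margin $(\theta_-,\theta_+)$ with failure probability $\eta$, the tree of Section 3.3, with suitable parameters, satisfies*

$$\mathrm{Recall}\ge1-\varepsilon,\qquad \mathrm{RR}\ge1-\varepsilon$$

*with probability at least $1-\varepsilon$. It uses at most $C\log M$ matched pairs and has expected cost at most $C\,M^{1/(1+\rho)}\log^2M$.*

### 4.3 Lower Bounds

The following bounds apply to randomized, adaptive learners whose budgets hold on every run.

**Theorem 4.6** (Limits of the boosting step). *Let $M$ be large, $3/\log M\le\theta\le1$ and $n=2\lceil2\log^3M\rceil$. Fix $n$ uniformly weighted pairs on $2n$ distinct records, with any labels. Suppose an algorithm makes at most $M^{1/(1+\theta)}/\log^6M$ calls to Fit and Eval.*

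*Then there is a family of size $M$, with a valid Fit oracle, that contains a classifier of edge at least $\theta$, but on which the algorithm outputs a classifier of edge at least $1/\log M$ only with probability $O(1/\log M)$.*

The implied constant is absolute. Taking $\theta=3/\log M$ shows that maximizing (1) exactly needs $\Omega(M/\log^6M)$ calls.

A learner could try to avoid the boosting step altogether. In the next theorem, its output is an arbitrary candidate set. This set may depend on everything the learner has seen, and also on the complete table of values of each classifier that it has evaluated or received from Fit.

**Theorem 4.7** (Limits of blocking). *Fix thresholds with $r<1$, and let $M$ be large. Suppose a learner satisfies one of the following:*

1. *Its cost is at most $M^{1/(1+r)}/\log^7M$.*
2. *For some $1\le n\le M/\log^2M$, it draws at most $n$ pairs and makes at most $(M/n)^{1/(1+r)}/\log^7M$ calls to Fit and Eval, of any size.*

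*Then there are two tables with at least $\log M$ records each, a perfect matching between them, and a family of size $M$ with a valid Fit oracle, such that:*

- *some similarity function is above $\theta_+$ on every matching pair and below $\theta_-$ on every other pair;*
- *with $P$ uniform on the matching, the learner has*

$$\mathbb E[\mathrm{Recall}+\mathrm{RR}]\le1+O(1/\log M).$$

These instances satisfy Definition 4.1 with $\eta\le1/\log M$, so Theorem 4.5 applies to them for large $M$. The two theorems identify $1/(1+r)$ as the optimal exponent.

## 5 CONCLUSION

For a general family, an efficient classification routine does not by itself make BlockBoost efficient. Under the $\theta$-margin condition, the best black-box method has training exponent $(1-\theta)/(1+\theta)$. This tends to $1$ for small margins and to $1/2$ as $\theta$ approaches $1/3$.

These are oracle bounds. They do not establish hardness for a particular explicit family, and they are consistent with the fast training of stumps. We have not optimized the constants in Theorem 4.5, which deteriorate quickly as $\rho$ approaches $r$. We also leave open whether the optimal exponent can be attained by a weighted Hamming distance over $\mathcal K$.

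# Supplementary Material

## A PROOFS FOR SECTIONS 4.1 AND 4.2

*Proof of Proposition 4.2.* For any classifier, with means taken under $P$,

$$-4\mu_A\mu_B\le(\mu_A-\mu_B)^2\le\mathbb E_P\bigl[(k(A)-k(B))^2\bigr]=2-2\,\mathbb E_P[k(A)k(B)].$$

Averaging with the weights $\alpha_k$ gives $\mathbb E_Pf-2\,\mathbb E_{P^\otimes}f\le1$. Since $|f|\le1$, the margin condition makes both $\mathbb E_Pf$ and $-\mathbb E_{P^\otimes}f$ at least $\theta-(1+\theta)\eta$. Hence $3\theta-3(1+\theta)\eta\le1$. □

*Proof of Theorem 4.3.* Write $H_t(g):=\max_kS_k(g,t)$, and identify each particle with its position. Define the *free process* by deleting the return instruction from Algorithm 1. Its law does not depend on tie-breaking, and it coincides with the algorithm until the latter stops. Below, $\Pi_t$ refers to the free process.

**Expected number of particles.** Let $G_t\sim N(0,tI_n)$. For every measurable $\varphi\ge0$,

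$$\mathbb E\sum_{g\in\Pi_t}\varphi(g)=\mathbb E\bigl[e^{H_t(G_t)}\varphi(G_t)\bigr].\tag{5}$$

This is clear for $t=0$. For the induction step, apply the identity at time $t-1$ to the function

$$g\mapsto\mathbb E_\xi\bigl[e^{H_t(g+\xi)-H_{t-1}(g)}\varphi(g+\xi)\bigr].$$

Let $\mathcal K^-$ be the set of classifiers that are not accepted. If it is empty, the first maximization succeeds, so assume otherwise. At time $t\ge1$, the algorithm creates particles only at positions where $H_t$ is attained in $\mathcal K^-$. By (5) and Jensen's inequality, the expected number it creates at time $t$ is at most

$$\begin{aligned}
\mathbb E\max_{k\in\mathcal K^-}e^{S_k(G_t,t)}
&\le\Bigl(\sum_{k\in\mathcal K^-}\mathbb E\,e^{\beta S_k(G_t,t)}\Bigr)^{1/\beta}\\
&=\Bigl(\sum_{k\in\mathcal K^-}e^{\beta t(b_k+\beta\|z_k\|^2/2)}\Bigr)^{1/\beta}
\le M^{1/\beta}e^{-\delta t}.
\end{aligned}\tag{6}$$

Each particle causes at most one maximization. Summing over $t\ge0$ bounds their expected number by $M^{1/\beta}/(1-e^{-\delta})\le2M^{1/\beta}/\delta$.

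**Survival of the free process.** Put $z=z_{k^*}$, and give a particle $g\in\Pi_t$ the mass

$$u_t(g):=\exp\Bigl(\langle g,z\rangle-\frac t2\|z\|^2-H_t(g)\Bigr).$$

The assumption on $k^*$ gives $H_t(g)\ge\langle g,z\rangle-t\|z\|^2/2$, so every mass is at most $1$. Let $Y_t$ be the total mass of $\Pi_t$, so that $Y_0=1$.

Consider a particle of mass $u$ that takes the step $\xi$ and has $N$ children. Each child has mass $u'=u\Lambda/\lambda$, where

$$\Lambda:=e^{\langle\xi,z\rangle-\|z\|^2/2}.$$

We have $\mathbb E\Lambda=1$ and $\mathbb E\Lambda^2=e^{\|z\|^2}\le e^2$. Also $\mathbb E[N\mid\xi]=\lambda$ and $\mathbb E[N^2\mid\xi]\le\lambda^2+\lambda$. Since $u,u'\le1$,

$$\mathbb E[Nu']=u,\qquad \mathbb E[(Nu')^2]\le\mathbb E[u^2\Lambda^2+u'u\Lambda]\le(e^2+1)u\le9u.$$

Different particles reproduce independently. Hence $(Y_t)$ is a martingale, and the conditional variance of $Y_t$ given the past is at most $9Y_{t-1}$. It follows that $\mathbb EY_T^2\le1+9T$. By Cauchy–Schwarz,

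$$\mathbb P(\Pi_T\ne\emptyset)\ge\frac{(\mathbb EY_T)^2}{\mathbb EY_T^2}\ge\frac1{10T}.$$

**Probability of success.** If $\Pi_T\ne\emptyset$ and the algorithm fails, then the algorithm has itself created a particle at time $T$. By (6), this has probability at most $Me^{-\delta T}$.

With $v=20M/\delta$, we have $e^{-\delta T}\le v^{-3}$ and $T\le4\delta^{-1}\log v$. Thus

$$20TMe^{-\delta T}\le4v^{-2}\log v\le1.$$

The success probability is therefore at least $1/(10T)-1/(20T)$. Using $\lceil20T\log(1/p)\rceil$ independent runs gives the last claim. □

*Proof of Theorem 4.4.* Use (3) with $\beta=(1+\theta)/(1+\gamma)$. A classifier of edge at least $\theta$ has $\|z_k\|^2\le2$ and

$$b_k+\tfrac12\|z_k\|^2=\tfrac12\bigl(\operatorname{edge}(k)-\theta\bigr)\ge0.$$

Condition (2) says that $\operatorname{edge}(k)>\gamma-2\delta/\beta$, which implies $\operatorname{edge}(k)>\gamma-2\delta$. Now apply Theorem 4.3. For the last claim, take $\gamma=3/\log M$ and $\delta=1/\log M$, and use $M^\gamma=e^3$. □

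For Theorem 4.5, set

$$\beta:=1+\rho,\qquad \gamma:=\tfrac18\bigl(\theta_+-\theta_--\rho(1-|\theta_-|)\bigr)\in(0,1/8).$$

We first analyze a single split.

**Lemma A.1.** *Every classifier returned by the splitting routine has $\operatorname{cov}(k)>\gamma$. Suppose a similarity function satisfies*

$$\mathbb E_\nu f\ge\theta_+-\gamma,\qquad \mathbb E_{\nu_A\times\nu_B}f\le\theta_-+\gamma.$$

*Then some grid point satisfies the hypothesis of Theorem 4.3.*

*Proof.* Define

$$V_k:=1-\frac{\mu_A(k)^2+\mu_B(k)^2}2,\qquad E_k:=\frac{(\mu_A(k)-m_A)^2+(\mu_B(k)-m_B)^2}2.$$

From (4),

$$\|z_k\|^2=V_k+\operatorname{cov}(k)\le2,\qquad b_k=-\frac\beta2(V_k+E_k)-2\gamma.$$

Acceptance therefore means $\frac\beta2(\operatorname{cov}(k)-E_k)>\gamma$. Since $\beta\le2$, this proves the first claim.

For the second, put

$$a:=\mathbb E_{\nu_A\times\nu_B}f=\sum_k\alpha_k\,\mu_A(k)\mu_B(k).$$

Then $\sum_k\alpha_k\operatorname{cov}(k)=\mathbb E_\nu f-a$ and $\sum_k\alpha_kV_k\le1-|a|$. The function $a\mapsto-a+\rho|a|$ is nonincreasing and $2$-Lipschitz. Since $a\le\theta_-+\gamma$,

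$$\sum_k\alpha_k\bigl(\operatorname{cov}(k)-\rho V_k\bigr)\ge\theta_+-\theta_--\rho(1-|\theta_-|)-3\gamma=5\gamma.$$

Choose $k^*$ with $\operatorname{cov}(k^*)-\rho V_{k^*}\ge5\gamma$. At the grid point nearest to its two means, $E_{k^*}\le\gamma/4$. There,

$$b_{k^*}+\tfrac12\|z_{k^*}\|^2=\tfrac12\bigl(\operatorname{cov}(k^*)-\rho V_{k^*}-\beta E_{k^*}\bigr)-2\gamma\ge0.\qquad\square$$

*Proof of Theorem 4.5.* Take

$$L:=\lceil72\gamma^{-2}\log(4/\varepsilon)\rceil,\qquad \tau:=\varepsilon\,4^{-L-1},\qquad \eta:=\gamma\tau^2/4.$$

**Sampling error.** Fix a set $F$ of pairs. Then $\widehat P(F)$ has mean $P(F)$, and the mean of $\widehat P^\otimes(F)$ is within $1/n$ of $P^\otimes(F)$. Changing one sampled pair changes either statistic by at most $2/n$.

There are at most $(M+2)^{4^{L+1}}$ possible output trees. Apply McDiarmid's inequality to their candidate sets and to the two sets $\{f\le\theta_+\}$ and $\{f\ge\theta_-\}$. For a suitable $n=O(\eta^{-2}4^L\log M)$, with probability $1-\varepsilon/2$, all these sets satisfy

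$$|\widehat P(F)-P(F)|\le\eta,\qquad|\widehat P^\otimes(F)-P^\otimes(F)|\le\eta.$$

We work on this event.

**All splits succeed.** If $\widehat P(R)\ge\tau$, then $\nu=\widehat P(\cdot\mid R)$ satisfies $\nu\le\widehat P/\tau$ and $\nu_A\times\nu_B\le\widehat P^\otimes/\tau^2$. Both $\nu(f\le\theta_+)$ and $(\nu_A\times\nu_B)(f\ge\theta_-)$ are therefore at most $2\eta/\tau^2=\gamma/2$. Since $|f|\le1$, Lemma A.1 applies.

There are fewer than $4^L$ splits. Using $p=\varepsilon4^{-L}/2$ in Theorem 4.3, all of them succeed with probability at least $1-\varepsilon/2$.

**Progress per split.** Because $R$ is a product set, $k(A)$ and $k(B)$ are independent under $\widehat P^\otimes(\cdot\mid R)$. Under $\widehat P(\cdot\mid R)$, their covariance exceeds $\gamma$.

Two laws on $\{-1,1\}^2$ at total variation distance $d$ have covariances differing by at most $6d$. So the two conditional laws of $(k(A),k(B))$ are at distance $d\ge\gamma/6$. Their Hellinger affinity is at most $\sqrt{1-d^2}\le e^{-\gamma^2/72}$. Summing over the children $R'$ of $R$, this says

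$$\sum_{R'}\sqrt{\widehat P(R')\widehat P^\otimes(R')}\le e^{-\gamma^2/72}\sqrt{\widehat P(R)\widehat P^\otimes(R)}.$$

**Total error.** Iterating this inequality gives

$$\sum_{R\text{ of depth }L}\min\{\widehat P(R),\widehat P^\otimes(R)\}\le e^{-L\gamma^2/72}\le\varepsilon/4.$$

This bounds the errors made by rule 2 of Section 3.3. The leaves discarded by rule 1 have total $\widehat P$-mass at most $4^L\tau=\varepsilon/4$. Hence

$$1-\widehat P(\mathcal C)+\widehat P^\otimes(\mathcal C)\le\varepsilon/2,$$

and each population error is at most $\varepsilon/2+\eta\le\varepsilon$.

**Cost.** The numbers of nodes and grid points do not depend on $M$. Each grid point uses an expected $O(M^{1/\beta}\log M)$ maximizations, whether or not the hypothesis of Theorem 4.3 holds there. Each maximization costs $O(n)=O(\log M)$. □

## B PROOFS FOR SECTION 4.3

Both lower bounds use the same construction. Take distinct records $A_1,\dots,A_D,B_1,\dots,B_D$ with $D\le M$, and a permutation $\pi$ of $\{1,\dots,D\}$. Identify a classifier $k$ with the point $(x,y)\in\{-1,1\}^D\times\{-1,1\}^D$ given by $x_i=k(A_i)$ and $y_i=k(B_{\pi(i)})$.

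Let $U$ be the uniform law on these points. For $\rho\in[0,1]$, let $U_\rho$ be the law under which the pairs $(x_i,y_i)$ are independent, with uniform marginals and correlation $\rho$.

- The **reference family** $\mathcal K^0$ consists of a fixed classifier $k_1$ and $M-1$ independent draws from $U$. Its oracle returns the maximizer of lowest index. The law of $\mathcal K^0$ does not depend on $\pi$.
- The **actual family** $\mathcal K$ is obtained by choosing $J$ indices uniformly from $\{2,\dots,M\}$ and replacing their classifiers with independent draws from $U_\rho$, called *planted*. Its oracle returns the unreplaced maximizer of lowest index if one exists, and any maximizer otherwise.

We use two published results.

**Nets** [Blumer et al., 1989]. Consider a class of sets of VC dimension $v$ and $m\ge8/\epsilon$ independent sample points. The probability that some set of measure greater than $\epsilon$ contains no sample point is at most $2(2m+1)^v2^{-\epsilon m/2}$.

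**Two-function hypercontractivity** [O'Donnell, 2014, Chapter 10]. For all $E,F\subseteq\{-1,1\}^D$,

$$U_\rho(E\times F)\le U(E\times F)^{1/(1+\rho)}.$$

For a query $w$, let $W_w$ be the set of classifiers on these records that strictly beat the whole reference family:

$$W_w:=\Bigl\{k:\ \langle w,k\rangle>\max_{k'\in\mathcal K^0}\langle w,k'\rangle\Bigr\}.$$

**Lemma B.1.** *There is an absolute constant $C_0$ such that, with probability at least $1-1/M$, every query $w$ with support size $s\ge1$ satisfies*

$$U(W_w)\le C_0\,s\log M/M.$$

*Proof.* There are at most $(2M)^s$ supports of size $s$. For a fixed support, $W_w$ is an open halfspace in $s$ coordinates that contains none of the $M-1$ random reference classifiers. Such halfspaces have VC dimension at most $s+1$. By the net theorem, the failure probability is at most

$$\sum_{s\ge1}2(2M)^{2s+1}\,2^{-C_0s\log M/4}.$$

This is at most $1/M$ when $C_0$ is large enough. □

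The lemma holds for all queries simultaneously, so it covers adaptive choices. The next lemma transfers it to planted classifiers.

**Lemma B.2.** *Let $W=\{(x,y):F(x)+G(y)>h\}$ for real functions $F$ and $G$. If $U(W)\le\epsilon$ with $0<\epsilon\le1$, then*

$$U_\rho(W)\le\bigl(\log_2(1/\epsilon)+2\bigr)(2\epsilon)^{1/(1+\rho)}.$$

*Proof.* Let $u(x)$ be the fraction of points $x'$ with $F(x')\ge F(x)$, and define $v(y)$ from $G$ in the same way. For every $a>0$, each of the sets $\{u\le a\}$ and $\{v\le a\}$ has uniform measure at most $a$.

If $(x,y)\in W$, then $W$ contains the product $\{F\ge F(x)\}\times\{G\ge G(y)\}$. Therefore $u(x)v(y)\le\epsilon$. With $\ell=\lceil\log_2(1/\epsilon)\rceil$, it follows that

$$W\subseteq\bigcup_{j=0}^{\ell}\{u\le2^{-j}\}\times\{v\le2^{j+1}\epsilon\}.$$

Indeed, use the index $j<\ell$ when $2^{-j-1}<u(x)\le2^{-j}$, and use $j=\ell$ when $u(x)\le2^{-\ell}$. Each product has $U$-measure at most $2\epsilon$. Apply hypercontractivity to each one and sum. □

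Run a learner on $\mathcal K^0$ and on $\mathcal K$ with the same coins and training pairs. Say that the runs *agree* if they make the same calls, receive the same answers, and never evaluate or receive a replaced index. Agreeing runs have the same output, even if that output uses complete tables of the classifiers encountered.

**Lemma B.3.** *There is an absolute constant $C_1$ with the following properties. If the learner has cost at most $q$, the runs disagree with probability at most*

$$1/M+C_1Jq\,M^{-1/(1+\rho)}\log^2M.$$

*If instead it makes at most $q$ calls of any size, they disagree with probability at most*

$$1/M+C_1Jq\,(D/M)^{1/(1+\rho)}\log^2M.$$

*Proof.* Condition on $\pi$, the coins, the training pairs, and a reference family satisfying Lemma B.1. This fixes the reference run. The replaced indices and planted classifiers retain their original laws.

By the definitions of the two oracles and induction over the calls, the runs agree unless one of the following occurs:

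- The reference run evaluates or receives a replaced index. This has probability at most $Jq/(M-1)$.
- Some planted classifier belongs to $W_w$ for a query $w$ of the reference run.

If $w=0$, then $W_w$ is empty. Otherwise, let $s$ be its support size. The score $\langle w,k\rangle$ has the form $F(x)+G(y)$, so Lemmas B.1 and B.2 give

$$U_\rho(W_w)=O\bigl((s/M)^{1/(1+\rho)}\log^2M\bigr).$$

This also holds trivially when the bound in Lemma B.1 exceeds one.

Sum over the $J$ planted classifiers and all queries. Under the first budget, use $\sum s^{1/(1+\rho)}\le\sum s\le q$. Under the second, use $s\le2D$ for each query. □

*Proof of Theorem 4.6.* Negating every classifier at $B_i$ whenever $y_i=-1$ reduces the problem to the case where all labels are $1$. Put

$$\kappa=1/\log M,\qquad D=n,\qquad J=1,\qquad \rho=\min(1,\theta+\kappa).$$

Let $\pi$ be the identity. Since $n$ is even, we can choose $k_1$ with edge zero.

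By Hoeffding's inequality, each random reference classifier has edge at least $\kappa$ with probability at most $e^{-n\kappa^2/2}\le M^{-2}$. The planted classifier has edge below $\theta$ with probability at most $M^{-2}$ as well.

Count the output index as one additional Eval. Since $n=O(\log^3M)$ and $M^{1/(1+\theta)-1/(1+\rho)}\le M^\kappa=e$, the second bound of Lemma B.3 shows that the runs disagree with probability $O(1/\log M)$. If they agree, the output is a reference classifier. Thus the overall probability of outputting an edge of at least $\kappa$ is $O(1/\log M)$.

Finally, condition on the planted classifier having edge at least $\theta$, and fix a realization of the family by averaging. □

*Proof of Theorem 4.7.* Choose $\pi$ uniformly at random, and let $P$ be uniform on the pairs $(A_i,B_{\pi(i)})$. Take $D=M$ in case 1 and $D=\lceil n\log M\rceil$ in case 2. In case 1, let $n$ be the integer part of the cost budget. In both cases the learner sees at most $n$ pairs, and $n/D\le1/\log M$. Put

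$$\kappa=\frac1{\log M},\qquad \rho=r+\kappa,\qquad \sigma=\frac{\kappa(1-|\theta_-|)}4,\qquad a=\theta_--\sigma,\qquad J=\lceil6\sigma^{-2}\log M\rceil.$$

For large $M$, we have $\rho\le1$ and $|a|<1$. Also $J=O(\log^3M)$.

**The margin holds.** If $a\ge0$, let $k_1$ be constant. Otherwise, let it equal $1$ on the first table and $-1$ on the second. Define

$$f(A,B):=|a|\,k_1(A)k_1(B)+\frac{1-|a|}J\sum_{k\text{ planted}}k(A)k(B).$$

The first term equals $a$ on every pair across the tables. On a non-matching pair, $f$ has mean $\theta_--\sigma$. On a matching pair, its mean is

$$a+(1-|a|)\rho\ \ge\ \theta_--2\sigma+(1-|\theta_-|)(r+\kappa)\ =\ \theta_++2\sigma.$$

By Hoeffding's inequality, a given pair violates its margin with probability at most $e^{-J\sigma^2/2}\le M^{-3}$. Hence all $D^2$ pairs satisfy their margins with probability at least $1-1/M$.

**The reference run cannot generalize.** Draw the $n$ training pairs in advance, and suppose $m\le n$ of them are distinct. Condition on these pairs, the learner's coins and $\mathcal K^0$. The reference output $\mathcal C$, restricted to pairs across the tables, is now fixed. The matching of the remaining $D-m$ records in each table is still uniform. Therefore

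$$\mathbb E[\mathrm{Recall}]\le\frac mD+\frac{|\mathcal C|}{D(D-m)},\qquad \mathrm{RR}=1-\frac{|\mathcal C|}{D^2}.$$

Since $|\mathcal C|\le D^2$, the reference run has

$$\mathbb E[\mathrm{Recall}+\mathrm{RR}]\le1+\frac nD+\frac n{D-n}=1+O(1/\log M).$$

**The two runs usually agree.** We have $1/(1+r)-1/(1+\rho)\le\kappa$ and $M^\kappa=e$. In case 1, the first bound of Lemma B.3 gives disagreement probability $O(1/\log^2M)$. In case 2, the second bound and $D\le2n\log M$ give $O(1/\log M)$.

Since $0\le\mathrm{Recall}+\mathrm{RR}\le2$, the actual run also has expectation at most $1+O(1/\log M)$. Conditioning on the margin event increases this bound by a factor of at most $(1-1/M)^{-1}$. By averaging, some fixed matching, family and oracle have both required properties. □
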